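\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Accelerated Implicit GDA Schemes: A Short Proof of the $o(1/k^{r+1})$ Last-Iterate Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearly constrained convex problems are often solved by the proximal augmented Lagrangian method, whose outer iteration is an implicit gradient descent-ascent (\texttt{GDA}) step. Liu and Shi recently introduced Nesterov-type implicit \texttt{GDA} schemes, indexed by $r\geq0$, and stated an $o(1/k^{r+1})$ last-iterate rate for the primal-dual objective gap. We give a short and complete proof of this rate. A change of variables turns each scheme into a one-line recurrence. One inner product with this recurrence gives the explicit $O(1/k^{r+1})$ bound, and reading it as a convex combination leads to the little-$o$ rate. We do not need the Lyapunov function to tend to zero, a step left unjustified in the original argument. The explicit bound was printed with an extra factor $1/2$, which we show to be false in general. We prove it with the optimal constant, and with the printed constant for quadratic problems.
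\end{abstract}

\section{Introduction}
\label{sec: intro}

Many computations in fluid mechanics, data assimilation and control reduce to minimizing a convex function $f$ subject to a linear constraint $Ex=h$. The primal-dual solutions of such a problem are the saddle points of the Lagrangian
\begin{equation}
\label{eqn: lagrangian}
L(x,y)=f(x)+\langle y,Ex-h\rangle.
\end{equation}
More generally, the saddle points of a differentiable convex-concave function $L$ are the zeros of
\[
F(z)=\big(\nabla_xL(x,y),\,-\nabla_yL(x,y)\big),\qquad z=(x,y).
\]
The basic method for finding them is the implicit gradient descent-ascent (\texttt{GDA}) iteration $z_k=z_{k-1}-s_kF(z_k)$. For~\eqref{eqn: lagrangian}, this is the proximal augmented Lagrangian method (\texttt{ALM}) of~\citet{rockafellar1976}. By adding momentum and growing step sizes, \citet{bot2025fast} obtained implicit schemes with little-$o$ last-iterate rates of any polynomial order. Their approach was developed further by~\citet{bot2024km,bot2024slow}.

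Most recently, \citet{liu2026} proposed the following Nesterov-type family. Given $r\geq0$, $s>0$ and initial points $z_0,\xi_0$, it computes for $k\geq1$
\begin{subequations}
\label{eqn: scheme}
\begin{align}
z_k&=\xi_{k-1}-\frac{k^rs}{r+2}F(z_k),\label{eqn: scheme-grad}\\
\xi_k&=z_k+\frac{k}{k+r+3}(z_k-z_{k-1})-\frac{(k+1)^{r+1}}{k^r(k+r+3)}(z_k-\xi_{k-1}).\label{eqn: scheme-moment}
\end{align}
\end{subequations}
Their main result~\citep[Theorem 3.2]{liu2026} assumes a unique, strict saddle point $z^*=(x^*,y^*)$ and is stated in terms of the Lyapunov function
\begin{equation}
\label{eqn: lyapunov}
\mathcal E(k)=(k+1)^{r+1}s\,\langle F(z_k),z_k-z^*\rangle+\frac12\big\|k(z_k-z_{k-1})+(r+2)(z_k-z^*)\big\|^2.
\end{equation}
It asserts that, with $k_0=2^{r+1}$ and $c=1/2$,
\begin{gather}
L(x_k,y^*)-L(x^*,y_k)\leq\frac{c\,\mathcal E(k_0)}{(k+1)^{r+1}s}\qquad(k\geq k_0),\label{eqn: claim-O}\\
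\lim_{k\to\infty}(k+1)^{r+1}\big(L(x_k,y^*)-L(x^*,y_k)\big)=0.\label{eqn: claim-o}
\end{gather}
Since $k_0$ is an index, we round it up when $2^{r+1}$ is not an integer. In this study, we give a short proof of this theorem, with one necessary correction: \eqref{eqn: claim-O} holds with $c=1$, and fails in general for every $c<1$.

\subsection{A first-order viewpoint on the accelerated schemes}
\label{subsec: viewpoint}

Let $w_k=z_k+\frac{k}{r+2}(z_k-z_{k-1})$ be the extrapolated point familiar from the analysis of Nesterov's method~\citep{su2016}, and let $g_k$ be a suitable constant multiple of $(k+1)^{r+1}F(z_k)$. We shall see that~\eqref{eqn: scheme} becomes
\[
w_k+\lambda_kg_k=w_{k-1}+g_{k-1},
\]
where the scalars $\lambda_k$ are eventually at least $1$. When $F$ is affine, this recurrence is exactly the plain implicit \texttt{GDA} iteration $w_k=w_{k-1}-\frac{k^rs}{r+2}F(w_k)$, and $z_k$ is a running average of its iterates. This suggests treating a general $F$ as one treats the proximal point method, by taking the inner product with $w_k$. The descent of $\mathcal E$ then follows in one line, whereas \citet{liu2026} expand the two parts of~\eqref{eqn: lyapunov} separately and compare three pairs of terms. The interpretation of inertial methods as averages of first-order methods is developed in~\citet{attouch2022}.

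\subsection{The little-$o$ rate: from vanishing energy to averaging}
\label{subsec: averaging}

The main difficulty lies in~\eqref{eqn: claim-o}. \citet{liu2026} observe that $\mathcal E$ decreases strictly away from $z^*$ and conclude that $\mathcal E(k)\to0$. Strict decrease, however, shows only that the limit exists.

The complete proofs known to us concern neighboring methods. The closest is \citet[Theorem 2.2]{bot2024km}, which treats a family of ODEs with a parameter $\eta\in(0,1)$ in Hilbert space; the choice $\eta=1/2$ gives the ODE of~\citet{bot2025fast}. That proof uses a one-parameter family of energies, three integral estimates and the existence of several limits to obtain a little-$o$ rate for $\|F\|$, and hence for the gap. Its energies control $\|F\|^2$ with a weight proportional to $\eta(1-\eta)$. The ODE behind~\eqref{eqn: scheme} is the excluded endpoint $\eta=1$, where this weight vanishes and the little-$o$ rate for $\|F\|$ can fail~\citep[Section 2.2.1]{bot2024km}.

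We instead take the little-$o$ from the second factor in
\[
L(x_k,y^*)-L(x^*,y_k)\leq\|F(z_k)\|\,\|z_k-z^*\|.
\]
For this it is enough that $g_k$ and $z_k$ be bounded, since uniqueness of the saddle point then forces $z_k\to z^*$. No second energy is needed, because both $z_k$ and $w_k+g_k$ are running averages of the bounded sequence $w_k$. For $z_k$ this observation is standard. For $w_k+g_k$ it is a form of the device with which \citet[Lemmas 4 and 6]{he2022} bound the constraint violation of a different primal-dual method. Here we apply it to the whole operator $F$.

\subsection{Overview of contributions}

\paragraph{A short and complete proof} We prove~\eqref{eqn: claim-O} with $c=1$, together with~\eqref{eqn: claim-o}, for all $r\geq0$, all $s>0$ and all initial points. The Lyapunov function is that of~\citet{liu2026}, but none of their estimates is used. The proof does not need the saddle point to be strict, allows a threshold $k_0$ quadratic in $r$, and also gives $\|F(z_k)\|=O(1/k^{r+1})$.

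\paragraph{The optimal constant} For every $r$ and $s$, an example shows that $c=1$ cannot be lowered. The printed value $c=1/2$ remains valid for all sufficiently large $k$, and for all $k\geq k_0$ when $L$ is quadratic.

\paragraph{The accelerated proximal \texttt{ALM}} A Lagrangian~\eqref{eqn: lagrangian} never has a strict saddle point, since $L(x^*,\cdot)$ is constant. Our proof covers Lagrangians, even when the saddle point is not unique.

\subsection{Preliminaries and organization}

Throughout, $L$ is a continuously differentiable convex-concave function on a product of finite-dimensional Euclidean spaces. Its set of saddle points $S=F^{-1}(0)$ is assumed nonempty, and we fix $z^*\in S$. The class $\mathcal F^p$ of~\citet{liu2026} consists of those $L\in\mathcal C^p$ for which $S=\{z^*\}$ and the saddle point is strict, meaning that $L(x^*,y)<L(x^*,y^*)<L(x,y^*)$ for $x\neq x^*$ and $y\neq y^*$.

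The gradient inequalities at $z$ in the two variables add up to $L(x,y')-L(x',y)\leq\langle F(z),z-z'\rangle$. Exchanging $z$ and $z'$ and adding shows that $F$ is monotone:
\begin{equation}
\label{eqn: monotone}
\langle F(z)-F(z'),z-z'\rangle\geq0.
\end{equation}
Taking $z'=z^*$ instead gives
\begin{equation}
\label{eqn: gap}
0\leq L(x,y^*)-L(x^*,y)\leq\langle F(z),z-z^*\rangle.
\end{equation}
We abbreviate $a=r+2$.

Section~\ref{sec: proof} proves the rates, first for the ODE and then for the discrete schemes. Section~\ref{sec: constant} determines the best constant, Section~\ref{sec: alm} treats Lagrangians, and Section~\ref{sec: conclusion} closes with a remaining question.

\section{Convergence of the Nesterov-type implicit GDA schemes}
\label{sec: proof}

In this section, we translate coordinates so that $z^*=0$, restoring $z^*$ in the statements of the theorems. We start in continuous time, where the averages are explicit integrals. The proof of the main theorem, in Section~\ref{subsec: discrete}, can be read independently.

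\subsection{Continuous-time dynamics}
\label{subsec: continuous}

Let $L\in\mathcal C^2$, and let $Z\in\mathcal C^1[0,\infty)\cap\mathcal C^2(0,\infty)$ solve the ODE that \citet{liu2026} associate with~\eqref{eqn: scheme}:
\begin{equation}
\label{eqn: ode}
\ddot Z+\frac{r+3}{t}\dot Z+\frac{t^r}{r+2}\nabla F(Z)\dot Z+t^{r-1}F(Z)=0,\qquad Z(0)=z_0.
\end{equation}
In the variables $W=Z+\frac ta\dot Z$ and $G=t^{r+1}F(Z)/a^2$, this equation reads $\dot W+\dot G+G/t=0$. Hence
\[
\frac{d}{dt}\Big(\frac12\|W\|^2+\langle G,Z\rangle\Big)=-\frac1t\langle G,Z\rangle-\frac1a\big\langle t\dot G-(r+1)G,\dot Z\big\rangle\leq0,
\]
because $t\dot G-(r+1)G=t^{r+2}\nabla F(Z)\dot Z/a^2$ and $F$ is monotone. It follows that $\langle G,Z\rangle\leq\frac12\|z_0\|^2$ and $\|W\|\leq\|z_0\|$. Integrating $\frac{d}{dt}(t^aZ)=at^{a-1}W$ and $\frac{d}{dt}\big(t(W+G)\big)=W$ gives the two averages
\[
Z(t)=\frac{a}{t^a}\int_0^t\tau^{a-1}W(\tau)\,d\tau,\qquad W(t)+G(t)=\frac1t\int_0^tW(\tau)\,d\tau.
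\]
Thus $\|Z\|\leq\|z_0\|$ and $\|G\|\leq2\|z_0\|$. In particular $F(Z)\to0$, so every cluster point of $Z$ lies in $S$. If $S=\{0\}$, then $Z\to0$ and $\langle G,Z\rangle\to0$. By~\eqref{eqn: gap}, we have proved the following form of~\citet[Theorem 3.1]{liu2026}.

\begin{theorem}
\label{thm: continuous}
Let $L\in\mathcal C^2$ be convex-concave with a saddle point $z^*$. Every solution $Z=(X,Y)$ of~\eqref{eqn: ode} satisfies, for $t>0$,
\[
L(X,y^*)-L(x^*,Y)\leq\frac{(r+2)^2\|z_0-z^*\|^2}{2t^{r+1}},\qquad\|F(Z)\|\leq\frac{2(r+2)^2\|z_0-z^*\|}{t^{r+1}}.
\]
If the saddle point is unique, then $t^{r+1}\big(L(X,y^*)-L(x^*,Y)\big)\to0$ as $t\to\infty$.
\end{theorem}

\subsection{Convergence analysis for the discrete schemes}
\label{subsec: discrete}

\paragraph{The recurrence} For $k\geq1$, set
\[
w_k=z_k+\frac ka(z_k-z_{k-1}),\qquad g_k=\frac{(k+1)^{r+1}s}{a^2}F(z_k),\qquad\lambda_k=\frac{(k+a)k^r}{(k+1)^{r+1}}.
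\]
Then $\mathcal E(k)/a^2=\langle g_k,z_k\rangle+\frac12\|w_k\|^2$, and both terms are nonnegative by~\eqref{eqn: gap}. For $k\geq2$, write~\eqref{eqn: scheme-moment} at index $k-1$ and eliminate $\xi_{k-1}$ and $\xi_{k-2}$ by~\eqref{eqn: scheme-grad}:
\begin{equation}
\label{eqn: eliminated}
(k+a)\Big(z_k-z_{k-1}+\frac{k^rs}{a}F(z_k)\Big)=(k-1)(z_{k-1}-z_{k-2})+\frac{k^{r+1}s}{a}F(z_{k-1}).
\end{equation}
Dividing by $a$ and adding $z_{k-1}$, we obtain
\begin{equation}
\label{eqn: recurrence}
w_k+\lambda_kg_k=w_{k-1}+g_{k-1}.
\end{equation}
Fix a positive integer $k_0\geq r(r+2)-1$. For $k>k_0$, Bernoulli's inequality gives
\[
\lambda_k=\frac{k+a}{k}\Big(1-\frac1{k+1}\Big)^{r+1}\geq\frac{(k+a)(k-r)}{k(k+1)}=1+\frac{k-r(r+2)}{k(k+1)}\geq1.
\]

\paragraph{Descent} Since $w_k-z_k=\frac ka(z_k-z_{k-1})$ and $w_k-z_{k-1}=\frac{k+a}{a}(z_k-z_{k-1})$, inequality~\eqref{eqn: monotone} for the points $z_k$ and $z_{k-1}$, multiplied by $(k+a)k^{r+1}s/a^3$, says that
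\[
\langle g_{k-1},w_k-z_{k-1}\rangle\leq\lambda_k\langle g_k,w_k-z_k\rangle.
\]
Taking the inner product of~\eqref{eqn: recurrence} with $w_k$ therefore yields
\[
\tfrac12\|w_k\|^2-\tfrac12\|w_{k-1}\|^2\leq\langle w_k-w_{k-1},w_k\rangle=\langle g_{k-1}-\lambda_kg_k,w_k\rangle\leq\langle g_{k-1},z_{k-1}\rangle-\lambda_k\langle g_k,z_k\rangle.
\]
As $\lambda_k\geq1$ for $k>k_0$, we conclude that $\mathcal E(k)\leq\mathcal E(k_0)$ for all $k\geq k_0$. In particular, $w_k$ is bounded.

\paragraph{Averaging} The definition of $w_k$ and the recurrence~\eqref{eqn: recurrence} can be rewritten as
\[
z_k=\frac{k}{k+a}z_{k-1}+\frac{a}{k+a}w_k,\qquad w_k+g_k=\frac1{\lambda_k}(w_{k-1}+g_{k-1})+\Big(1-\frac1{\lambda_k}\Big)w_k.
\]
For $k>k_0$, both right-hand sides are convex combinations. Take a ball containing $z_{k_0}$, $w_{k_0}+g_{k_0}$ and every $w_k$. By induction, it contains $z_k$ and $w_k+g_k$ for all $k\geq k_0$, so $z_k$ and $g_k$ are bounded. Hence $F(z_k)\to0$, and by continuity every cluster point of the bounded sequence $z_k$ lies in $S$. If $S=\{0\}$, then $z_k\to0$, and so $\langle g_k,z_k\rangle\to0$. Together with~\eqref{eqn: gap}, this completes the proof of the main theorem.

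\begin{theorem}
\label{thm: main}
Let $L\in\mathcal C^1$ be convex-concave with a saddle point $z^*$. Let $r\geq0$ and $s>0$, and let $z_k=(x_k,y_k)$ be generated by~\eqref{eqn: scheme} from any $z_0,\xi_0$. For every positive integer $k_0\geq r(r+2)-1$ and all $k\geq k_0$,
\begin{equation}
\label{eqn: main-O}
L(x_k,y^*)-L(x^*,y_k)\leq\langle F(z_k),z_k-z^*\rangle\leq\frac{\mathcal E(k_0)}{(k+1)^{r+1}s}.
\end{equation}
Moreover, $\|F(z_k)\|=O(1/k^{r+1})$ and $\dist(z_k,S)\to0$. If the saddle point is unique, in particular if $L\in\mathcal F^1$, then
\begin{equation}
\label{eqn: main-o}
\lim_{k\to\infty}(k+1)^{r+1}\big(L(x_k,y^*)-L(x^*,y_k)\big)=0.
\end{equation}
\end{theorem}

\begin{remark}
The original threshold $k_0=\lceil2^{r+1}\rceil$ is allowed. With $m=r+1$, it suffices to check that $m^2\leq2^m+2$. For $m\geq4$ we have $m^2\leq2^m$. For $m\leq4$, the bound $\max_{t>0}t^22^{-t}=4/(e\ln2)^2<8/7$ gives $m^2-2^m\leq m^2/8\leq2$.
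\end{remark}

\section{The optimal constant in the explicit bound}
\label{sec: constant}

In this section, we show that the change from $c=1/2$ to $c=1$ in~\eqref{eqn: claim-O} cannot be avoided. Fix $r\geq0$, $s>0$ and $k_0=\lceil2^{r+1}\rceil$. For $\delta>0$, consider the function in $\mathcal F^1$ defined on $\mathbb R\times\mathbb R$ by
\[
L(x,y)=\phi(x)-\frac{y^2}{2},\qquad
\phi(x)=\begin{cases}x^2/(2\delta),&|x|\leq\delta,\\ |x|-\delta/2,&|x|>\delta.\end{cases}
\]
Its saddle point is the origin, and $F(x,0)=(1,0)$ for $x\geq\delta$.

First run~\eqref{eqn: scheme} from $\xi_0=z_0=(x_0,0)$ with the constant vector $(1,0)$ in place of $F$. Then $y_k=0$. By~\eqref{eqn: scheme-grad} and~\eqref{eqn: eliminated}, the decrements $d_k=x_{k-1}-x_k$ satisfy
\[
d_1=s/a,\qquad(k+a)d_k=(k-1)d_{k-1}+k^rs\quad(k\geq2).
\]
They are positive and independent of $x_0$. We may therefore choose $x_0$ so that $x_{k_0}=k_0d_{k_0}/a>0$, which means $w_{k_0}=0$. For any $\delta<x_{k_0}$, the points $x_0>\dots>x_{k_0}$ all exceed $\delta$, so $z_0,\dots,z_{k_0}$ are also the iterates for $L$. At $k=k_0$ we find
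\[
L(x_{k_0},0)-L(0,y_{k_0})=x_{k_0}-\frac\delta2,\qquad\frac{\mathcal E(k_0)}{(k_0+1)^{r+1}s}=x_{k_0},
\]
and the ratio of these quantities tends to $1$ as $\delta\to0$. For instance, take $r=0$, $s=8$ and $\delta=1$. Then $(x_0,x_1,x_2)=(10,6,3)$ and $\mathcal E(2)=72$. The gap at $k=2$ is $5/2$, whereas the printed bound is $3/2$.

The printed constant does hold in two situations. First, it holds for all sufficiently large $k$, by~\eqref{eqn: main-o} if $\mathcal E(k_0)>0$ and by~\eqref{eqn: main-O} if $\mathcal E(k_0)=0$. Second, suppose that $L$ is quadratic. After translating $z^*$ to the origin, we can write $L=L(0,0)+\frac12\langle x,Px\rangle+\langle y,Bx\rangle-\frac12\langle y,Qy\rangle$ with $P$ and $Q$ symmetric. Then
\[
L(x,0)-L(0,y)=\tfrac12\langle x,Px\rangle+\tfrac12\langle y,Qy\rangle=\tfrac12\langle F(z),z\rangle,
\]
so the first inequality in~\eqref{eqn: main-O} improves by a factor $1/2$. We summarize these facts as follows.

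\begin{theorem}
\label{thm: constant}
For every $r\geq0$ and $s>0$, the smallest $c$ for which~\eqref{eqn: claim-O} holds for all $L\in\mathcal F^1$ and all initial points is $c=1$, even if one requires $\xi_0=z_0$. For $L\in\mathcal F^1$, the inequality with $c=1/2$ holds along each trajectory for all sufficiently large $k$. For a convex-concave quadratic $L$ with a saddle point, it holds with $c=1/2$ for all $k\geq k_0$.
\end{theorem}

\section{Application to the accelerated proximal ALM}
\label{sec: alm}

In this section, $L$ is the Lagrangian~\eqref{eqn: lagrangian}, so that~\eqref{eqn: scheme-grad} is a proximal \texttt{ALM} step. The gap now equals $f(x)-f(x^*)+\langle y^*,Ex-h\rangle$, and it does not depend on the choice of saddle point. Indeed, if $(\bar x,\bar y)\in S$, then $\bar x$ and $x^*$ are both feasible and $f(\bar x)=f(x^*)$. Hence $x^*$ also minimizes $L(\cdot,\bar y)$, which gives $E^\top\bar y=-\nabla f(x^*)=E^\top y^*$. Since $Ex-h=E(x-x^*)$, it follows that $\langle\bar y-y^*,Ex-h\rangle=0$.

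We may therefore apply~\eqref{eqn: gap} with the saddle point nearest to $z_k$:
\[
L(x_k,y^*)-L(x^*,y_k)\leq\|F(z_k)\|\,\dist(z_k,S).
\]
We also have $\|Ex_k-h\|\leq\|F(z_k)\|$. Theorem~\ref{thm: main} thus yields the following rates with no uniqueness assumption.

\begin{theorem}
\label{thm: alm}
Let $f\in\mathcal C^1$ be convex, and let $z^*$ be any saddle point of~\eqref{eqn: lagrangian}. The iterates of~\eqref{eqn: scheme} satisfy
\[
L(x_k,y^*)-L(x^*,y_k)=o\Big(\frac1{k^{r+1}}\Big),\qquad\|Ex_k-h\|=O\Big(\frac1{k^{r+1}}\Big).
\]
\end{theorem}

\section{Conclusion and further directions}
\label{sec: conclusion}

Both parts of the convergence theorem for~\eqref{eqn: scheme} follow from the recurrence~\eqref{eqn: recurrence}. Its inner product with $w_k$ gives the explicit bound with the optimal constant. Its form as a convex combination bounds the rescaled gradient, and the little-$o$ rate then follows from the convergence of the iterates.

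Only the final passage to the limit uses finite dimension and uniqueness of the saddle point, both of which are assumed by~\citet{liu2026}. Section~\ref{sec: alm} removes uniqueness for Lagrangians. We do not know whether~\eqref{eqn: main-o} holds for every convex-concave function with several saddle points, or in infinite dimension.

\end{document}
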